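# A SHORT PROOF OF THE LIMIT CYCLE THEOREM FOR A BIPF ALGORITHM WITH AN IMPROPER TARGET

Claude

*Autonomous unpublished manuscript*

Consider the BIPF algorithm on $2\times2\times2$ tables when the three prescribed pair marginals are equal, with diagonal entries $a_1,a_2>0$ and off-diagonal entries $b$. Asci and Piccioni proved that for $a_1+a_2\le b$ every positive initial table is attracted by an explicit cycle in law. We give a short, self-contained proof of this theorem. It rests on the monotonicity of the dynamics, on a Bell-type identity integrated against the improper target, and on a one-step contraction. No limit theorem for Markov chains is used. The proof also gives convergence in total variation of the two non-vanishing conditionals and, when $a_1+a_2<b$, almost sure convergence to zero of the other two.

*Keywords:* log-linear models, marginal problem, alternating projections, monotone Markov chains

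*AMS Subject Classification:* 60J05, 65C40, 62F15

## 1. INTRODUCTION

Bayesian Iterated Proportional Fitting (BIPF), described by Gelman et al. [9] and Schafer [13], simulates a random contingency table by redrawing its marginals one after the other. Let $T_3=(0,\infty)^8$ and $T_2=(0,\infty)^4$ be the sets of positive $2\times2\times2$ and $2\times2$ tables, indexed by $\{0,1\}^3$ and $\{0,1\}^2$. Writing $+$ for a summed index, put

$$T(M,V)(i,j,k)=V(i,j)\,\frac{M(i,j,k)}{M(i,j,+)},\qquad \sigma(i,j,k)=(k,i,j).$$

Starting from $M^{(0)}\in T_3$, the algorithm performs the fractional updates

$$M^{(n+\frac{l+1}{3})}=T\big(M^{(n+\frac l3)}\circ\sigma^l,\;V^{(3n+l+1)}\big)\circ\sigma^{-l},\qquad l=0,1,2,\quad n\in\mathbb N. \tag{1}$$

In the case considered here the inputs $V^{(m)}$ are i.i.d. Their law $\gamma$ makes the four entries independent, with

$$V(0,0)\sim\mathrm{Gamma}(a_1,1),\quad V(1,1)\sim\mathrm{Gamma}(a_2,1),\quad V(0,1),V(1,0)\sim\mathrm{Gamma}(b,1),$$

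where $a_1,a_2,b>0$. We write $a=a_1+a_2$.

For $a>b$ the algorithm is a Gibbs Sampler with a proper target. For $a\le b$ no positive table has the prescribed expected marginals, and the target is improper. Asci and Piccioni, who had earlier treated the deterministic algorithm with $a_1=a_2$ in [3], settled this case in [4], Theorems 4.2 and 4.3. The cells $(0,0,0)$ and $(1,1,1)$ vanish in the limit, and the three sequences $M^{(n+l/3)}$ converge in law to cyclic shifts of one explicit random table. The limit involves the beta-hypergeometric laws of Asci, Letac and Piccioni [2].

The proof in [4], the only earlier one known to us, has the following steps. An invariant measure is computed on each level surface of the cross product ratio, and Tweedie's theorems [14] on chains with an infinite invariant measure are applied to it. A tightness estimate follows, and then the uniform ergodicity of a reduced chain. Finally the reduced chain is linked to the original one through the continuity of all the $m$-step probabilities in the initial state, whose proof takes up an appendix.

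We replace these steps by two inequalities. The first, (9) below, shows that the two cells vanish. It comes from the fact that among three binary labels at least two agree, which is the simplest form of Bell's inequality [5]. The connection between that circle of ideas and the present marginal problem is pointed out in [4]. The second, (13) below, is a linear recursion for the mean distance between the chain and a stationary copy of the reduced chain.

The coordinates of Section 2 and the measure (6) are taken from [4]. The view of a Gibbs Sampler as a product of orthogonal projections is classical (Amit [1]; Diaconis, Khare and Saloff-Coste [8]), and so is the use of Pythagoras' theorem for such products (see Halperin [10]). For contraction on average see Diaconis and Freedman [7]. Apart from elementary analysis and the beta-gamma algebra, the only result that we use without proof is Gauss's summation formula.

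Section 2 shows that two of the four conditionals of the table tend to zero when $a\le b$. Section 3 treats the other two, and Section 4 deduces the theorem. Section 5 answers, for $a<b$, a question left open in [4].

## 2. REDUCTION TO TWO DIMENSIONS

By (1), the rotated tables $\widetilde M^{(m)}=M^{(m/3)}\circ\sigma^m$ satisfy

$$\widetilde M^{(m+1)}=T\big(\widetilde M^{(m)},V^{(m+1)}\big)\circ\sigma. \tag{2}$$

A table $M\in T_3$ is determined by its marginal $V(i,j)=M(i,j,+)$ and by the conditionals

$$x=\psi(M)=\left(\frac{M(0,0,0)}{M(0,0,+)},\ \frac{M(1,0,1)}{M(1,0,+)},\ \frac{M(0,1,0)}{M(0,1,+)},\ \frac{M(1,1,1)}{M(1,1,+)}\right).$$

This identifies $T_3$ with $T_2\times(0,1)^4$. In these coordinates $T$ replaces $V$ and keeps $x$. Hence, setting $X^{(m)}=\psi(\widetilde M^{(m)})$, we have $\widetilde M^{(m+1)}=\Phi(X^{(m)},V^{(m+1)})$, where the table $\Phi=\Phi(x,V)$ is given by

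$$\begin{pmatrix}\Phi(0,0,0)&\Phi(0,1,0)\\ \Phi(0,0,1)&\Phi(0,1,1)\\ \Phi(1,0,0)&\Phi(1,1,0)\\ \Phi(1,0,1)&\Phi(1,1,1)\end{pmatrix}=\begin{pmatrix}V(0,0)\,x_1&V(0,0)(1-x_1)\\ V(1,0)(1-x_2)&V(1,0)\,x_2\\ V(0,1)\,x_3&V(0,1)(1-x_3)\\ V(1,1)(1-x_4)&V(1,1)\,x_4\end{pmatrix}. \tag{3}$$

Applying $\psi$, we obtain the Markov chain $X^{(m+1)}=F(X^{(m)},H_{m+1},K_{m+1})$, with

$$\begin{aligned}F_1&=\frac{hx_1}{hx_1+1-x_2}, & F_2&=\frac{k(1-x_4)}{k(1-x_4)+x_3},\\[1mm] F_3&=\frac{h(1-x_1)}{h(1-x_1)+x_2}, & F_4&=\frac{kx_4}{kx_4+1-x_3},\end{aligned} \tag{4}$$

and $H_m=V^{(m)}(0,0)/V^{(m)}(1,0)$, $K_m=V^{(m)}(1,1)/V^{(m)}(0,1)$. The equations (4) are unchanged if we exchange $x_1$ with $x_4$, $x_2$ with $x_3$, and $h$ with $k$ (hence $a_1$ with $a_2$). We call this *the symmetry* of the chain.

Write $x\preceq y$ when $x_1\le y_1$, $x_2\le y_2$, $x_3\ge y_3$ and $x_4\ge y_4$.

**Lemma 2.1.** For every $m$, the function $u_m(x)=\mathrm E_x\big[(X_1^{(m)})^b\big]$ is non-decreasing for the order $\preceq$.

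*Proof.* As functions of $(x_1,x_2)$, $F_1$ increases and $F_3$ decreases. As functions of $(x_3,x_4)$, $F_2$ decreases and $F_4$ increases. So $F(\cdot,h,k)$ preserves $\preceq$, and two ordered chains driven by the same inputs remain ordered. □

Next consider two shares of the total mass of a table, and a constant:

$$\alpha(M)=\frac{M(0,0,+)+M(1,1,+)}{M(+,+,+)},\qquad w(M)=\frac{M(0,0,0)+M(1,1,1)}{M(+,+,+)},\qquad \theta=\frac{a}{a+2b}.$$

In the cells $(0,0,0)$ and $(1,1,1)$ all three pairs of labels agree. In every other cell exactly one pair agrees. Therefore, for every non-negative table with positive total,

$$\alpha(M)+\alpha(M\circ\sigma)+\alpha(M\circ\sigma^2)=1+2w(M). \tag{5}$$

The function $\alpha$ depends only on the coordinate $V$. Under $\gamma$ its law is $\mathrm{Beta}(a,2b)$, with mean $\theta$. The condition $a\le b$ says exactly that $3\theta\le1$.

**Proposition 2.2.** If $a\le b$, then $X_1^{(m)}\to0$ and $X_4^{(m)}\to0$ in probability, for every initial state $x\in(0,1)^4$.

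*Proof.* By the symmetry it is enough to show that $u_m(x)\to0$.

*Step 1: an update is a projection.* Let $\nu_0=a_1+\frac{a_2}2-b$, $\nu_1=b-\frac{a_2}2$ and $\nu_2=\nu_3=\frac{a_2}2$. The last three are positive, and

$$\nu_0+\nu_1=a_1,\qquad \nu_1+\nu_2=b,\qquad \nu_2+\nu_3=a_2.$$

Define on $T_3$ the measure

$$\pi(\mathrm dM)=\prod_{i,j,k}M(i,j,k)^{\nu_{i+j+k}-1}e^{-M(i,j,k)}\,\mathrm dM, \tag{6}$$

and let $\|\cdot\|$ be the norm of $L^2(\pi)$. This measure is invariant under $M\mapsto M\circ\sigma$, so $Sf(M)=f(M\circ\sigma)$ defines an isometry with $S^3=I$.

Since $\mathrm dM=\prod_{i,j}V(i,j)\,\mathrm dV\,\mathrm dx$, in the coordinates $(V,x)$ we have $\pi=\gamma\otimes\lambda$, where $\lambda$ has a density proportional to

$$x_1^{\nu_0-1}(1-x_1)^{\nu_1-1}\cdot x_2^{\nu_2-1}(1-x_2)^{\nu_1-1}\cdot x_3^{\nu_1-1}(1-x_3)^{\nu_2-1}\cdot x_4^{\nu_3-1}(1-x_4)^{\nu_2-1}.$$

Thus the operator $\Pi f(M)=\int f(T(M,V))\,\gamma(\mathrm dV)$, which integrates out $V$, is the orthogonal projection of $L^2(\pi)$ onto the functions of $x$ alone.

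Regard $u_m$ as a function on $T_3$ through $\psi$. Then $u_0=x_1^b$ belongs to $L^2(\pi)$, because $2b+\nu_0>0$. By (2) and the Markov property, $u_{m+1}=\Pi Su_m$. Pythagoras' theorem gives

$$\delta_m^2:=\|Su_m-u_{m+1}\|^2=\|u_m\|^2-\|u_{m+1}\|^2. \tag{7}$$

Hence $\|u_m\|$ is non-increasing and $\delta_m\to0$.

*Step 2: integrating the identity (5).* As $u_m$ depends only on $x$, while $\alpha$ depends only on $V$ and has mean $\theta$,

$$\int(\alpha-\theta)\,u_m^2\,\mathrm d\pi=0\qquad\text{for every }m. \tag{8}$$

Using (5) and the invariance of $\pi$, and then (8), we get

$$\int(1-3\theta+2w)\,u_m^2\,\mathrm d\pi=\sum_{l=0}^2\int(\alpha-\theta)(S^lu_m)^2\,\mathrm d\pi=\sum_{l=1}^2\int(\alpha-\theta)\big[(S^lu_m)^2-u_{m+l}^2\big]\,\mathrm d\pi.$$

Since $|\alpha-\theta|\le1$, the Cauchy–Schwarz inequality bounds the $l$-th term of the last sum by $2\|u_m\|\,\|S^lu_m-u_{m+l}\|$. The second norm equals $\delta_m$ for $l=1$, and is at most $\delta_m+\delta_{m+1}$ for $l=2$. Therefore

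$$\int(1-3\theta+2w)\,u_m^2\,\mathrm d\pi\le2\|u_m\|\,(2\delta_m+\delta_{m+1}). \tag{9}$$

The right-hand side tends to $0$ and $1-3\theta\ge0$, so $\int w\,u_m^2\,\mathrm d\pi\to0$.

*Step 3: a fixed initial state.* The set $B_x=\{M\in T_3:x\preceq\psi(M)\}$ has non-empty interior, so $\int_{B_x}w\,\mathrm d\pi>0$. By Lemma 2.1,

$$u_m(x)^2\int_{B_x}w\,\mathrm d\pi\le\int w\,u_m^2\,\mathrm d\pi, \tag{10}$$

and consequently $u_m(x)\to0$. □

## 3. THE REDUCED CHAIN

Setting $x_1=x_4=0$ in (4) leaves the recursion

$$Y_2^{(m+1)}=\frac{K_{m+1}}{K_{m+1}+Y_3^{(m)}},\qquad Y_3^{(m+1)}=\frac{H_{m+1}}{H_{m+1}+Y_2^{(m)}}. \tag{11}$$

In this section $a_1,a_2,b>0$ are arbitrary. With the usual notation ${}_2F_1(p,q;r;y)=\sum_{n\ge0}\frac{(p)_n(q)_n}{n!\,(r)_n}y^n$, define

$$f_i(y)=y^{a_i-1}(1-y)^{b-1}\,{}_2F_1(a_i,b;a;y),\qquad 0<y<1,\quad i=1,2.$$

We shall see that these functions are integrable. Let $\mu_{a_1,a_2,b}$ and $\mu_{a_2,a_1,b}$ be the probability laws with densities proportional to $f_1$ and $f_2$, respectively, and put

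$$\upsilon=\mu_{a_2,a_1,b}\otimes\mu_{a_1,a_2,b}.$$

The next statement is Proposition 3.2 of [4], where it is deduced from [2]; the underlying identity is generalized by Letac and Piccioni [11]. We verify it directly from Gauss's formula (Rainville [12], page 49):

$${}_2F_1(p,q;r;1)=\frac{\Gamma(r)\Gamma(r-p-q)}{\Gamma(r-p)\Gamma(r-q)},\qquad p,q>0,\quad r>p+q.$$

**Proposition 3.1.** The functions $f_1,f_2$ are integrable, and $\upsilon$ is stationary for (11).

*Proof.* Term-by-term integration and Gauss's formula give, for $n\ge0$,

$$\int_0^1y^{a_1}(1-y)^nf_2(y)\,\mathrm dy=B(a,b+n)\,{}_2F_1(a_2,b;a+b+n;1)=B(a_1,b)\,\frac{(a_1)_n(b)_n}{(a_1+b)_n(a)_n}. \tag{12}$$

The case $n=0$ shows that $f_2$ is integrable near $1$, and it is clearly integrable near $0$. The same holds for $f_1$ by symmetry.

The variable $H=H_{m+1}$ has density $h^{a_1-1}(1+h)^{-a_1-b}/B(a_1,b)$. For fixed $y\in(0,1)$, the density of $H/(H+y)$ at $z\in(0,1)$ is therefore

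$$\frac{z^{a_1-1}(1-z)^{b-1}\,y^{a_1}}{B(a_1,b)\,\big(1-z(1-y)\big)^{a_1+b}}=\frac{z^{a_1-1}(1-z)^{b-1}}{B(a_1,b)}\sum_{n\ge0}\frac{(a_1+b)_n}{n!}\,z^n\,y^{a_1}(1-y)^n.$$

By (12), its integral against $f_2(y)\,\mathrm dy$ is $f_1(z)$. So $Y_2^{(m)}\sim\mu_{a_2,a_1,b}$ implies $Y_3^{(m+1)}\sim\mu_{a_1,a_2,b}$, and the symmetry takes care of the other equation in (11). Finally, if $Y_2^{(m)}$ and $Y_3^{(m)}$ are independent, then so are the pairs $(K_{m+1},Y_3^{(m)})$ and $(H_{m+1},Y_2^{(m)})$. Hence the product form is preserved. □

From now on $Y^{(m)}=(Y_2^{(m)},Y_3^{(m)})$ is driven by the same inputs as $X^{(m)}$, and $Y^{(0)}\sim\upsilon$ is independent of these inputs.

**Proposition 3.2.** If $X_1^{(m)}$ and $X_4^{(m)}$ tend to $0$ in probability, then so does $\log X_i^{(m)}-\log Y_i^{(m)}$, for $i=2,3$.

*Proof.* On $(0,1)$ consider the bounded metric

$$\rho(y,z)=1-e^{-|\log y-\log z|}=\frac{|y-z|}{\max(y,z)},$$

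and put $g_h(y)=h/(h+y)$. For $y\le z<1$,

$$\rho\big(g_h(y),g_h(z)\big)=\frac{z-y}{h+z}=\frac{z}{h+z}\,\rho(y,z)\le\frac{\rho(y,z)}{1+h}.$$

Moreover $(1-x_1)\,g_h(x_2)\le F_3(x,h,k)\le g_h(x_2)$, so that $\rho(F_3,g_h(x_2))\le x_1$. By the triangle inequality,

$$\rho\big(X_3^{(m+1)},Y_3^{(m+1)}\big)\le X_1^{(m)}+\frac{\rho\big(X_2^{(m)},Y_2^{(m)}\big)}{1+H_{m+1}}.$$

Here $H_{m+1}$ is independent of $(X^{(m)},Y^{(m)})$, and $\mathrm E\,(1+H_{m+1})^{-1}=b/(a_1+b)$. Take expectations and add the symmetric inequality. With $D_m=\sum_{i=2,3}\mathrm E\,\rho(X_i^{(m)},Y_i^{(m)})$ we obtain

$$D_{m+1}\le\frac{b}{b+\min(a_1,a_2)}\,D_m+\mathrm E\big(X_1^{(m)}+X_4^{(m)}\big). \tag{13}$$

The last term tends to $0$, the coefficient of $D_m$ is less than $1$, and $D_m\le2$. Taking upper limits gives $D_m\to0$. □

## 4. CONVERGENCE FROM POSITIVE TABLES

We can now prove the two forms of the main theorem of [4]. The first is Theorem 4.2 there, with convergence on each Borel set strengthened to convergence in total variation.

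**Theorem 4.1.** If $a_1+a_2\le b$, then for every $x\in(0,1)^4$

$$\lim_{m\to\infty}\ \sup_A\ \Big|\mathrm P_x\big((X_2^{(m)},X_3^{(m)})\in A\big)-\big(\mu_{a_2,a_1,b}\otimes\mu_{a_1,a_2,b}\big)(A)\Big|=0,$$

where $A$ ranges over the Borel subsets of $(0,1)^2$.

*Proof.* Apply the bijection $y\mapsto\log\frac{y}{1-y}$ to each coordinate. By (4) and (11), the pairs $(X_2^{(m+1)},X_3^{(m+1)})$ and $Y^{(m+1)}$ become $Z+\xi_m$ and $Z+\eta_m$, where $Z=(\log K_{m+1},\log H_{m+1})$ and

$$\xi_m=\left(\log\frac{1-X_4^{(m)}}{X_3^{(m)}},\ \log\frac{1-X_1^{(m)}}{X_2^{(m)}}\right),\qquad \eta_m=\big(-\log Y_3^{(m)},\,-\log Y_2^{(m)}\big).$$

By Propositions 2.2 and 3.2, $\xi_m-\eta_m\to0$ in probability. The vector $Z$ is independent of $(\xi_m,\eta_m)$ and has a density $p$ which does not depend on $m$. Since $Y^{(m+1)}\sim\upsilon$, conditioning on $(\xi_m,\eta_m)$ bounds the supremum at time $m+1$ by

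$$\mathrm E\,\omega(\xi_m-\eta_m),\qquad\text{where }\ \omega(t)=\int_{\mathbb R^2}|p(z+t)-p(z)|\,\mathrm dz.$$

We have $\omega\le2$, and $\omega(t)\to0$ as $t\to0$ by the continuity of translations in $L^1$. So the bound tends to $0$. □

The second form is Theorem 4.3 of [4], together with the description of the cycle given in Theorem 3.3 there. Take $V\sim\gamma$ and $(Y_2,Y_3)\sim\upsilon$ independent, and use (3) to define

$$M^{(\infty)}=\Phi\big((0,Y_2,Y_3,0),V\big).$$

**Theorem 4.2.** Let $a_1+a_2\le b$ and $M^{(0)}\in T_3$. As $n\to\infty$, the tables $M^{(n)}$, $M^{(n+\frac13)}$ and $M^{(n+\frac23)}$ converge in law to

$$M^{(\infty)},\qquad M^{(\infty)}\circ\sigma^2,\qquad M^{(\infty)}\circ\sigma,$$

respectively. The three limit laws coincide if $a_1+a_2=b$, and are pairwise distinct if $a_1+a_2<b$.

*Proof.* By Proposition 2.2 and Theorem 4.1, $X^{(m)}$ converges in law to $(0,Y_2,Y_3,0)$. Since $V^{(m+1)}$ is independent of $X^{(m)}$ and $\Phi$ is polynomial, $\widetilde M^{(m)}$ converges in law to $M^{(\infty)}$. The first assertion follows from $M^{(n+l/3)}=\widetilde M^{(3n+l)}\circ\sigma^{-l}$.

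If $a=b$, then ${}_2F_1(a_i,b;b;y)=(1-y)^{-a_i}$, so $Y_2\sim\mathrm{Beta}(a_2,a_1)$ and $Y_3\sim\mathrm{Beta}(a_1,a_2)$. By (3) and the beta-gamma algebra, the six non-zero entries of $M^{(\infty)}$ are independent, and $M^{(\infty)}(i,j,k)\sim\mathrm{Gamma}(a_{i+j+k},1)$. This law is invariant under $\sigma$.

Conversely, if two of the three laws coincide, then all three do, because $\sigma$ has order three. By (3), the marginal of $M^{(\infty)}\circ\sigma^2$ over the first two labels is $V$. Hence $\alpha$ has mean $\theta$ under the common law. As $w(M^{(\infty)})=0$, taking expectations in (5) gives $3\theta=1$, that is $a=b$. □

## 5. A CONSEQUENCE FOR SINGLE TRAJECTORIES

A simulation produces one trajectory, so it matters whether the boundary is approached with probability one. In Section 6 of [4] it is left open whether the convergence in Proposition 2.2 is almost sure. Inequality (9) answers this when $a<b$.

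**Corollary 5.1.** If $a_1+a_2<b$, then $X_1^{(m)}\to0$ and $X_4^{(m)}\to0$ almost surely, for every initial state $x\in(0,1)^4$.

*Proof.* Now $\kappa=1-3\theta>0$, and (9) gives $\kappa\|u_m\|\le2(2\delta_m+\delta_{m+1})$. By the Cauchy–Schwarz inequality and (7),

$$\kappa^2\|u_m\|^2\le20\,(\delta_m^2+\delta_{m+1}^2)=20\,\big(\|u_m\|^2-\|u_{m+2}\|^2\big).$$

So $\|u_m\|$ decays geometrically. By (10) and $w\le1$, the same is true of $u_m(x)$. Thus $\sum_m(X_1^{(m)})^b$ has finite expectation, and its terms tend to $0$ almost surely. The symmetry gives the result for $X_4^{(m)}$. □

This argument does not apply when $a_1+a_2=b$, and we make no claim about almost sure convergence in that case.
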